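# EXPECTED NUMBER OF STEPS OF A PARAMETRIC SIMPLEX METHOD WITH ARBITRARY COLUMNS, A CONVEXITY CONSTRAINT AND A RANDOM RIGHT HAND SIDE

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consider a linear program of full row rank with $n$ non-negative variables, $m$ equations and a convexity constraint. Its columns and costs are arbitrary real data. Only the right hand side $b$ is random. We apply the parametric-objective simplex method, starting Phase II at the vertex that is optimal for certain random auxiliary costs. If $b$ is uniform on the convex hull of the columns, the expected number of Phase II steps to an exact optimum satisfies*

$$\mathbb E\,\mathrm{ITER}\le 4m(m+1)^{3/2}\ln n .$$

*If instead $b$ is a given vector $\bar b$ plus noise with density proportional to $\exp(-\|x\|/\sigma)$, and all columns lie within distance $D$ of $\bar b$, then*

$$\mathbb E\,\mathrm{ITER}\le 4(m+D/\sigma)(m+1)^{3/2}\ln n .$$

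*The bounds for Phase I are $0.8(m+1)$ times these. None involves a tolerance, a subdeterminant or the bit size of the data. For uniform $b$ and $n$ exponentially large in $m$, there are programs on which this pivot rule takes at least a constant times $m^2\ln n$ expected steps.*

## The Approach

Dantzig [6] offered an explanation of why the number of simplex steps should grow only logarithmically with the number of columns. Under a convexity constraint, each feasible basis is a simplex of columns that covers $b$. He assumed that at every step $b$ falls uniformly in the new simplex, and that the columns are sampled from a distribution with thin caps. His argument is heuristic. The main obstacle is that the simplex is selected by looking at $b$.

We prove a logarithmic bound with no assumption on the distribution of the columns. Uniformity is assumed only once, for the input $b$. The pivot rule is the parametric rule of Gass and Saaty [8], with auxiliary costs $W_j=\ln E_j$, where the $E_j$ are independent exponential variables of mean one. The proof has two parts.

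First, fix any nondegenerate $b$. Weight each step by the smallest basic value before or after it. We show that the expected total weight of the whole path is at most $\sqrt{m+1}\,\ln n$, whatever the columns and costs. This is the main new inequality.

Second, whether the rule makes an exchange within a given set of $m+2$ columns depends on $b$ only through whether these columns cover $b$. A random $b$ therefore remains random within them, and the average weight of a step cannot be small.

The classical probabilistic analyses randomize the matrix, by sampling it [4, 13], flipping signs [1], or perturbing every entry [3, 14]. Bounds for a fixed matrix depend on its curvature [5] or on the smallest positive basic value [10]. The closest work perturbs right hand sides. Kelner and Spielman [9] obtain in this way a weakly polynomial algorithm that repeatedly rescales the problem. Bach, Black, Huiberts and Kafer [2] perturb the right hand side and the bounds on the variables. They reach the optimum up to a tolerance, with a bound that depends on this tolerance and is polynomial in the number of variables. Here just $m$ input numbers are random, the optimum is exact, and $n$ enters only as $\ln n$. The strongly polynomial algorithms announced recently (see [11]) are not simplex methods.

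Our results do not cover the most-negative-reduced-cost rule studied in [6], and they are not linear in $m$. We show at the end that a bound of order $m\ln n$ is false for the rule used here.

## Geometry of the Parametric Rule

The program is to find $\lambda\ge0$ minimizing $z$, where

$$\sum_{j=1}^n P_j\lambda_j=b,\qquad \sum_{j=1}^n\lambda_j=1,\qquad \sum_{j=1}^n c_j\lambda_j=z .$$

The points $P_j$ affinely span $\mathbb R^m$. They need not be distinct or in general position. Arithmetic is exact. Put $N=m+1$ and $a_j=(P_j,1)$. Let $C$ be the convex hull of the $P_j$, let $Q$ be the feasible polytope, and let $z^*$ be the optimal value.

A *basis* is a set $B$ of $N$ indices for which $A_B=(a_j)_{j\in B}$ is nonsingular. Its simplex is $\Delta_B=\operatorname{conv}\{P_j:j\in B\}$. Call $b$ *regular* if it lies in $C$ and on the boundary of no $\Delta_B$. Every vertex of $Q$ then has exactly $N$ positive coordinates. Until a distribution for $b$ is introduced, $b$ is fixed and regular.

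Let $\lambda(t)$ minimize $(W+tc)\cdot\lambda$ over $Q$. Phase II starts at $\lambda(0)$ and follows $\lambda(t)$ as $t$ increases to infinity. In terms of the current reduced costs $\overline W_j$ and $\bar c_j$, the incoming column is

$$s=\operatorname{argmin}\{\overline W_j/(-\bar c_j):\ \bar c_j<0\},$$

and the usual ratio test selects the outgoing one. ITER denotes the number of these steps.

An *exchange set* is a set $S$ of $N+1$ indices whose vectors $a_j$ span $\mathbb R^N$. Put $C_S=\operatorname{conv}\{P_j:j\in S\}$. The cofactors of these vectors give a vector $\alpha=\alpha^S\in\mathbb R^n$, supported in $S$, with

$$\sum_j\alpha_ja_j=0,\qquad |\alpha_j|=|\det A_{S\setminus j}|\quad(j\in S).$$

Fix its sign so that $c\cdot\alpha\le0$. The vector $\alpha$ does not depend on $b$.

Suppose $b\in C_S$. The feasible points supported in $S$ form a nonempty face of $Q$ of dimension at most one. At a vertex of this face all basic values are positive, so the remaining column of $S$ can enter at a positive level. The face is therefore an edge, with endpoints

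$$\lambda^-\quad\text{and}\quad\lambda^+=\lambda^-+\ell\alpha,\qquad \ell>0 .$$

Conversely, every edge is obtained by bringing one column into a feasible basis, so it arises from exactly one $S$. We speak of "the edge $S$".

The basis of $\lambda^-$ is $S\setminus s$ for an index $s$ with $\alpha_s>0$. The incoming variable takes the value $\lambda_s^+=\ell\alpha_s$. Define

$$\mu=\text{the smallest positive coordinate of }\lambda^-\text{ or }\lambda^+ .$$

The quantities $\lambda^\pm,\ell,s,\mu$ depend on $S$ and $b$.

If $\alpha_k>0$, the only point of the edge at which coordinate $k$ can vanish is $\lambda^-$. Hence the simplices $\Delta_{S\setminus k}$ with $\alpha_k>0$ partition the regular points of $C_S$, and $\lambda^-$ gives the barycentric coordinates of $b$ in its simplex. The simplices with $\alpha_k<0$ form a second partition, related in the same way to $\lambda^+$.

Now take any fixed $v,u\in\mathbb R^n$ and consider the line of cost vectors $W+v+tu$. The normal cone of a face of dimension at least two lies in a subspace of codimension at least two. Since $W$ has a density, the line almost surely misses all such cones. Also $(W+v)\cdot\alpha^S\ne0$ almost surely for every $S$.

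The minimizer is thus unique except at finitely many $t$. At each of these it crosses one edge, in the direction that strictly decreases $u\cdot\lambda$, and no edge is crossed twice. Taking $v=0$ and $u=c$, we see that Phase II lowers $z$ at every step and ends at an optimal vertex.

## Probability of a Given Step

For $v\in\mathbb R^n$, $y\in\mathbb R^N$ and an index set $I$, put

$$x_j=\exp(a_j\cdot y-v_j),\qquad X=\sum_{j=1}^n x_j,\qquad J_I(v)=\int_{\mathbb R^N}\Big(\prod_{j\in I}x_j\Big)e^{-X}\,dy .$$

The variable $W_j$ has density $\exp(w-e^w)$, and $\Pr(W_j\ge w)=\exp(-e^w)$. At $w=a_j\cdot y-v_j$ these equal $x_je^{-x_j}$ and $e^{-x_j}$.

A feasible basis $B$ is optimal for $W+v$ exactly when some $y$ satisfies $W_j\ge a_j\cdot y-v_j$ for all $j$, with equality on $B$. Change variables from $(W_j)_{j\in B}$ to $y$. This gives

$$\Pr(B\text{ is optimal for }W+v)=|\det A_B|\,J_B(v).\tag{1}$$

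The midpoint of the edge $S$ has support $S$. By complementary slackness, the edge is optimal for $W+v+tu$ exactly when some $y$ satisfies

$$W_j\ge a_j\cdot y-v_j-tu_j\quad\text{for all }j,\ \text{with equality on }S.\tag{2}$$

The equalities define an affine map from $(y,t)$ to $(W_j)_{j\in S}$. Expanding its determinant along the column belonging to $t$ shows that the Jacobian is $|u\cdot\alpha|$. If this is nonzero, we change variables as before. If it is zero, (2) forces $(W+v)\cdot\alpha=0$, an event of probability zero. We have proved:

**Lemma 1:** *For $0<T\le\infty$, the minimizer of $W+v+tu$ crosses the edge $S$ during $0<t<T$ with probability*

$$|u\cdot\alpha|\int_0^T J_S(v+tu)\,dt .$$

In particular, Phase II crosses the edge $S$ with probability

$$p_S=|c\cdot\alpha|\int_0^\infty J_S(tc)\,dt.\tag{3}$$

Neither (2) nor (3) involves $b$.

## Estimating Two Sums over the Edges

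Fix $v$, and let $\lambda^v$ be the minimizer of $W+v$. All sums over $S$ in this section run over the edges of $Q$.

The first estimate uses the convexity constraint. Hold the first $m$ coordinates of $y$ fixed. Every $x_j$ is proportional to $e^{y_N}$, so the ratios $x_j/X$ are constant and $dy_N=dX/X$. Because $\int_0^\infty X^Ne^{-X}dX=N\int_0^\infty X^{N-1}e^{-X}dX$, every basis $B$ satisfies

$$\sum_{s\notin B}J_{B\cup s}(v)\le\int\Big(\prod_{j\in B}x_j\Big)Xe^{-X}dy=N\,J_B(v).$$

Group the edges by the basis $B=S\setminus s$ of $\lambda^-$, and recall that $\alpha_s=|\det A_B|$. By (1), every non-negative function $F$ on the vertices satisfies

$$\sum_S\alpha_sF(\lambda^-)J_S(v)\le N\,\mathbb E F(\lambda^v).\tag{4}$$

For the second estimate, lower the cost of one column $j$ by $T>0$. Write $1_j$ for the $j$-th unit vector. As the cost falls, each edge crossed raises $\lambda_j$ by $\ell|\alpha_j|$. Lemma 1 with $u=-1_j$ gives

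$$\mathbb E\lambda_j^{v-T1_j}-\mathbb E\lambda_j^v=\sum_S\ell\alpha_j^2\int_0^TJ_S(v-t1_j)\,dt .$$

The density of $W_j-T$ is $\exp(w+T-e^{w+T})$, which is at most $e^T$ times the density of $W_j$. The left side is therefore at most $(e^T-1)\mathbb E\lambda_j^v$. By Fatou's lemma, $J_S$ is lower semicontinuous. Dividing by $T$ and letting $T\to0$, we obtain

$$\sum_S\ell\alpha_j^2J_S(v)\le\mathbb E\lambda_j^v.\tag{5}$$

## Estimating the Error at Parameter $t$

Let $g(t)=\mathbb E[c\cdot\lambda(t)-z^*]$. The function

$$V(t)=\min_{\lambda\in Q}\{W\cdot\lambda+t(c\cdot\lambda-z^*)\}$$

is piecewise linear, with slope $c\cdot\lambda(t)-z^*$. The convexity constraint gives $V(0)\ge\min_jW_j$. For any fixed optimal solution $\lambda^*$ we have $V(t)\le W\cdot\lambda^*$. Hence

$$\int_0^\infty g(t)\,dt\le\mathbb E W_1-\mathbb E\min_jW_j=\ln n.\tag{6}$$

The equality holds because $\min_jE_j$ has the same law as $E_1/n$.

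## Estimating the Total Weight of the Path

Let $c^*\ge0$ be the reduced costs given by an optimal dual solution. They depend on $b$ but not on $W$. They satisfy $c^*\cdot\alpha=c\cdot\alpha$, and $c^*\cdot\lambda=c\cdot\lambda-z^*$ for every feasible $\lambda$. Thus, on every edge,

$$|c\cdot\alpha|=-c^*\cdot\alpha\le\sum_{j:\,\alpha_j<0}c_j^*|\alpha_j| .$$

If $\alpha_j<0$, then $j$ is basic at $\lambda^-$, so $\mu\le\lambda_j^-$. Also $\mu\le\lambda_s^+=\ell\alpha_s$. Therefore

$$\mu|\alpha_j|\le\sqrt{\ell\alpha_j^2\cdot\alpha_s\lambda_j^-}\le\frac{\sqrt N}{2}\,\ell\alpha_j^2+\frac1{2\sqrt N}\,\alpha_s\lambda_j^- .$$

Multiply by $c_j^*J_S(tc)$ and sum over the edges and over these $j$. Apply (5) to the first term, and (4) with $F(\lambda)=\lambda_j$ to the second. The result is

$$\sum_S\mu\,|c\cdot\alpha|\,J_S(tc)\le\sqrt N\sum_jc_j^*\,\mathbb E\lambda_j(t)=\sqrt N\,g(t).$$

Integrating over $t$ and using (3) and (6) gives:

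**Theorem 1:** *For arbitrary columns and costs and every regular $b$,*

$$\mathbb E\sum_{\text{Phase II steps}}\mu\;=\sum_{S:\,b\in C_S}\mu\,p_S\;\le\;\sqrt{m+1}\,\ln n .$$

For example, if all positive basic values are at least $\delta$, then Phase II has $\mathbb E\,\mathrm{ITER}\le\delta^{-1}\sqrt{m+1}\,\ln n$, with no randomness in $b$. The bound of this type for the most-negative-reduced-cost rule [10] is linear in $n$.

## Assumption About the Distribution of $b$

From now on $b$ is random and independent of $W$. We assume that, for some $\kappa\ge1$,

$$\Pr\big(b\in(1-h)U+hp\big)\ge(1-h)^\kappa\Pr(b\in U)\tag{7}$$

for all Borel sets $U\subset\mathbb R^m$, all $p\in C$ and all $0<h<1$. In words, shrinking a set toward a point of $C$ does not lose probability too fast. If $b\notin C$, the program is infeasible, and we set ITER and $g$ equal to zero.

### Case $b$ is uniform

Let $b$ be uniform on $C$, or on any convex body $K\supset C$. The shrunken copy of $U\cap K$ stays in $K$, and its volume is multiplied by $(1-h)^m$. So (7) holds with $\kappa=m$.

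### Case $b$ is a perturbation of a given vector

Let $b$ have a log-concave density $\psi$ that is positive at every $P_j$. Put $L=\ln(\sup\psi/\min_j\psi(P_j))$. For $p\in C$ we have $\psi(p)\ge\min_j\psi(P_j)$, and hence

$$\psi((1-h)x+hp)\ge\psi(x)^{1-h}\psi(p)^h\ge e^{-hL}\psi(x)\ge(1-h)^L\psi(x).$$

Integrating over $x\in U$ gives (7) with $\kappa=m+L$.

In particular, take any norm, any $\bar b$, and $D=\max_j\|P_j-\bar b\|$. A density proportional to $\exp(-\|b-\bar b\|/\sigma)$ allows $\kappa=m+D/\sigma$. Independent Gaussian noise of variance $\sigma^2$ in each coordinate allows $\kappa=m+D^2/(2\sigma^2)$, with $D$ measured in the Euclidean norm.

This case also covers a program $\bar Ax=b$, $x\ge0$, $\sum x_j\le M$, with $\bar A$ of rank $m$. As in [6], take the points $M\bar A_j$ together with a zero column for the slack. If $\|\bar A_j\|\le1$ and $\|\bar b\|\le M$, then $D\le2M$. The matrix is unperturbed, so it keeps its sparsity.

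### Return to the general case

Let $p$ be the centroid of a basis simplex $\Delta$, and let $0<u<1/N$. The points whose barycentric coordinates are all at least $u$ form the set $(1-Nu)\Delta+Nu\,p$. By (7) and Bernoulli's inequality,

$$\Pr(b\in\Delta\text{ and some barycentric coordinate is below }u)\le N\kappa u\,\Pr(b\in\Delta).\tag{8}$$

For $u\ge1/N$ this inequality is trivial. Letting $u\to0$ shows that, almost surely, $b$ is either regular or outside $C$.

## Expected Number of Iterations

Fix an exchange set $S$. Sum (8) over each of the two partitions of $C_S$. The partition for $\lambda^+$ gives the first inequality below, and the two partitions together give the second:

$$\begin{aligned}\Pr(b\in C_S,\ \lambda_s^+<u)&\le N\kappa u\,\Pr(b\in C_S),\\ \Pr(b\in C_S,\ \mu<u)&\le2N\kappa u\,\Pr(b\in C_S).\end{aligned}\tag{9}$$

Consequently

$$\mathbb E[\mu\,\mathbf 1_{b\in C_S}]\ge\Pr(b\in C_S)\int_0^{1/(2N\kappa)}(1-2N\kappa u)\,du=\frac{\Pr(b\in C_S)}{4N\kappa}.$$

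Since $p_S$ does not depend on $b$,

$$\mathbb E\,\mathrm{ITER}=\sum_Sp_S\Pr(b\in C_S)\le4N\kappa\;\mathbb E\sum_{S:\,b\in C_S}\mu\,p_S.\tag{10}$$

Theorem 1 bounds the last sum for each regular $b$. This proves the main result.

**Theorem 2:** *Let the columns and costs be arbitrary, and let $b$ satisfy (7). Whenever the program is feasible, Phase II almost surely reaches an exact optimum, and*

$$\mathbb E\,\mathrm{ITER}\le4\kappa(m+1)^{3/2}\ln n .$$

The columns and costs may themselves be random, with any joint law, provided (7) holds conditionally on them. They may, for instance, be sampled as in [6], with $b$ uniform on their hull. The parameters $f$ and $\theta_i$ of that report then play no part in the bound.

For uniform $b$ we can also identify the exact law of the incoming variable under our rule, the quantity modeled heuristically in [6]. Condition on the edge $S$ being crossed. Since (2) does not involve $b$, the point $b$ is then uniform on $C_S$.

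Put $\Sigma=\sum_{\alpha_k>0}\alpha_k=\sum_{\alpha_k<0}|\alpha_k|$. Comparing volumes shows that an index $s$ with $\alpha_s>0$ enters with probability $\alpha_s/\Sigma$. Given $s$, we have $\ell\ge u$ exactly when $\lambda_k^-\ge u|\alpha_k|$ for all $k$ with $\alpha_k<0$. This event has probability $(1-u\Sigma)^m$ for $0\le u\le1/\Sigma$. Hence

$$\lambda_s^+=\frac{\alpha_s}{\Sigma}\,Z,\qquad \Pr(Z\ge u)=(1-u)^m\quad(0\le u\le1),$$

with $Z$ independent of $s$. The law of $Z$ is the one Dantzig postulated. The extra factor puts the mean between $1/(m+1)^2$ and his value $1/(m+1)$.

## Iterations Needed to Reduce the Error by a Given Factor

A smaller power of $m$ suffices for an approximate solution. Let $\bar g(t)$ be the average of $g(t)$ over $b$, and suppose $\bar g(0)>0$. Define

$$H(t)=\mathbb E\sum_{S:\,b\in C_S}\ell\,(c\cdot\alpha)^2J_S(tc).$$

Crossing an edge lowers $z$ by $\ell|c\cdot\alpha|$. Lemma 1 therefore gives $\bar g(t)=\int_t^\infty H$. With $t_0=\ln n/\bar g(0)$, it follows from (6) that

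$$\int_0^\infty(t+t_0)H(t)\,dt=\int_0^\infty\bar g(t)\,dt+t_0\,\bar g(0)\le2\ln n .$$

The first line of (9) yields

$$\mathbb E\big[\sqrt{\ell\alpha_s}\,\mathbf 1_{b\in C_S}\big]\ge\Pr(b\in C_S)\int_0^{1/\sqrt{N\kappa}}(1-N\kappa u^2)\,du=\frac{2\Pr(b\in C_S)}{3\sqrt{N\kappa}} .$$

As in (10), the expected number of steps with $t<T$ is therefore at most

$$\frac32\sqrt{N\kappa}\int_0^T\mathbb E\sum_{S:\,b\in C_S}\sqrt{\ell\alpha_s}\,|c\cdot\alpha|\,J_S(tc)\,dt\;\le\;\frac32N\sqrt\kappa\int_0^T\sqrt{H(t)}\,dt .$$

Here we used the Cauchy–Schwarz inequality and (4) with $F=1$. A second use of Cauchy–Schwarz, with weight $t+t_0$, bounds the last integral by $\sqrt{2\ln n\,\ln(1+T/t_0)}$.

Since $\bar g$ is non-increasing, (6) also gives $\bar g(T)\le(\ln n)/T$. Taking $T=t_0/\varepsilon$, we obtain:

**Theorem 3:** *Assume (7), $\bar g(0)>0$ and $0<\varepsilon<1$. At $T=\ln n/(\varepsilon\bar g(0))$, the expected error is at most $\varepsilon\bar g(0)$. The expected number of Phase II steps made by then is at most*

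$$2.2\,(m+1)\sqrt{\kappa\,\ln n\,\ln(1+1/\varepsilon)} .$$

## Finding the Starting Vertex

Phase I introduces the equations one at a time. Let $Q_i$ be defined by $\lambda\ge0$, the convexity constraint and the first $i$ equations. The minimizer of $W$ on $Q_0$ is the unit vector of the smallest $W_j$.

Apply (7) to sets of the form $U\times\mathbb R^{m-i}$. This shows that $(b_1,\dots,b_i)$ satisfies (7) for the truncated columns, with the same $\kappa$. Thus Theorem 2 applies to every $Q_i$. For $i=0$ the required bound follows directly from Theorem 1, since then $\mu=1$. Moreover, regularity implies that almost surely no vertex of $Q_i$ satisfies equation $i+1$.

Suppose we have the minimizer of $W$ on $Q_i$, and write the next equation as $r\cdot\lambda=b_{i+1}$. Run the parametric rule on $Q_i$ with objective $r$ if $r\cdot\lambda$ is too large, and with objective $-r$ if it is too small. Stop at the first point of an edge where the equation holds.

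This point minimizes $W\pm tr$ on $Q_i$ for some $t$. As $r\cdot\lambda$ is constant on $Q_{i+1}$, the point is the minimizer of $W$ on $Q_{i+1}$. Its basis is the exchange set of the edge. If the path ends before the equation is met, then $Q_{i+1}$ is empty and the program is infeasible.

The sign chosen depends on $b$ and $W$, so we bound the stage by the sum of both complete paths. By Theorem 2, this sum has expectation at most $8\kappa(i+1)^{3/2}\ln n$. Since $\sum_{k=1}^mk^{3/2}\le\frac25N^{5/2}$, we have:

**Theorem 4:** *Under (7), Phase I almost surely finds $\lambda(0)$ or detects infeasibility. Its expected number of steps is at most*

$$3.2\,\kappa(m+1)^{5/2}\ln n .$$

## A Lower Bound When $C$ Is a Cube

Let $m\ge1$ and $R>N$. Take $R$ copies of each point of $\{-1,1\}^m$, so that $n=2^mR$. Give every column in copy $r$ the cost $\Lambda^r$, where $\Lambda$ will be large. Let $b$ be uniform on the cube. With $\omega=m!\,2^m$, either partition of $C_S$ shows that

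$$\Pr(b\in C_S)=\|\alpha\|_1/(2\omega).$$

For $v=tc$, write $y=(\Pi,y_N)$ and $\pi_j=x_j/X$. Then $\pi$ is a probability distribution on the columns that does not depend on $y_N$. Under $\pi$, the $m$ coordinates and the copy number are independent. Coordinate $i$ has mean $\beta_i=\tanh\Pi_i$, and copy $r$ has probability proportional to $\exp(-t\Lambda^r)$.

Integrating out $y_N$ gives $J_S=N!\int\prod_{j\in S}\pi_j\,d\Pi$. The equality in (10) becomes

$$\mathbb E\,\mathrm{ITER}=\frac1{2\omega(N+1)}\int_{\mathbb R^m}\int_0^\infty\mathbb E_\pi\big[\|\alpha\|_1\,|c\cdot\alpha|\big]\,dt\,d\Pi.\tag{11}$$

Here $\alpha=(\alpha_1,\dots,\alpha_{N+1})$ is the cofactor vector of $N+1$ independent draws from $\pi$, and $c$ lists their costs. Draws with a repeated index or deficient rank contribute zero, because $c\cdot\alpha$ is then a vanishing determinant.

We first integrate over $t$. Fix the points drawn, and hence $\alpha$, leaving their copy numbers random. For $N<r\le R$, consider the disjoint intervals

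$$t=u\Lambda^{-r},\qquad \Lambda^{-1/2}<u<\Lambda^{1/2}.$$

Let $\Lambda\to\infty$ with $u$ fixed. The probability of copy $r$ tends to $q=e^{-u}/(r-1+e^{-u})$, and the total probability of the lower copies tends to $1-q$. If draw $k$ comes from copy $r$ and all others from lower copies, then $\Lambda^{-r}|c\cdot\alpha|\to|\alpha_k|$.

Since $q\le1/(N+1)$, we have $(1-q)^N\ge1/e$. Also $\int_0^\infty q\,du=\ln(r/(r-1))$. By Fatou's lemma,

$$\liminf_{\Lambda\to\infty}\int_0^\infty\mathbb E|c\cdot\alpha|\,dt\ge\|\alpha\|_1\sum_{r=N+1}^R\int_0^\infty q(1-q)^N\,du\ge\frac{\|\alpha\|_1}{e}\ln\frac RN.\tag{12}$$

It remains to estimate $\mathbb E_\pi\|\alpha\|_1^2$, which by symmetry is at least $(N+1)N\,\mathbb E_\pi|\alpha_1\alpha_2|$. Condition on the last $m$ draws. Let $G(P)$ be the determinant formed by $(P,1)$ and their $m$ vectors. Conditionally, $|\alpha_1|$ and $|\alpha_2|$ are independent copies of $|G(P)|$, where $P$ is drawn from $\pi$.

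Put $\sigma_i^2=1-\beta_i^2$, and let $\zeta_i$ be coordinate $i$ of $P$, standardized to mean zero and variance one. Row operations give

$$G(P)=\Big(\prod_{i=1}^m\sigma_i\Big)\Big(\nu_0+\sum_{i=1}^m\nu_i\zeta_i\Big).$$

Up to sign, each $\nu_i$ is the determinant of an $m\times m$ matrix whose columns are independent and have the identity as second-moment matrix. Expanding its square gives $\mathbb E\nu_i^2=m!$.

Let $I=\{i:|\beta_i|\le\frac12\}$, and for fixed $\nu$ put $Y=\sum_{i\in I}\nu_i\zeta_i$. For $i\in I$,

$$\mathbb E\zeta_i^4=\frac{1+3\beta_i^2}{1-\beta_i^2}\le3 .$$

Thus $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\frac13\sum_{i\in I}\nu_i^2$. By Jensen's inequality and the triangle inequality,

$$\mathbb E\Big|\nu_0+\sum_{i=1}^m\nu_i\zeta_i\Big|\ge\mathbb E|\nu_0+Y|\ge\max\{|\nu_0|,\ \mathbb E|Y|-|\nu_0|\}\ge\tfrac12\,\mathbb E|Y| .$$

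Squaring and averaging over $\nu$, we find

$$\mathbb E_\pi|\alpha_1\alpha_2|\ge\frac{m!\,|I|}{12}\prod_{i=1}^m\sigma_i^2 .$$

Finally, $\prod_i\sigma_i^2\,d\Pi=d\beta$, and the integral of $|I|$ over $\beta\in(-1,1)^m$ is $2^{m-1}m$. Hence

$$\int\mathbb E_\pi\|\alpha\|_1^2\,d\Pi\ge\frac{(N+1)N\,m\,\omega}{24}.$$

Combine this with (11) and (12), using Fatou's lemma once more. The lower limit of $\mathbb E\,\mathrm{ITER}$ as $\Lambda\to\infty$ is at least $mN\ln(R/N)/(48e)$. Since $48e<131$, we have proved:

**Theorem 5:** *Let $m\ge1$ and $n=2^mR$, with $R>m+1$ an integer. There are columns and costs such that, for $b$ uniform on $C$, Phase II of the rule above has*

$$\mathbb E\,\mathrm{ITER}\ge\frac{m(m+1)}{131}\,\ln\frac{n}{2^m(m+1)} .$$

When $n\ge4^m(m+1)^2$, the right side is at least $m(m+1)(\ln n)/262$. For this rule and uniform $b$, the factor $\ln n$ in Theorem 2 is therefore of the right order. The best exponent of $m$ lies between $2$ and $5/2$, and we leave its value open.

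**TABLE 1: BOUNDS ON THE EXPECTED NUMBER OF ITERATIONS**

Columns and costs are arbitrary. For Phase I, multiply by $0.8(m+1)$.

| Distribution of $b$ | Phase II, exact optimum |
|---|---|
| Uniform on a convex body containing $C$ | $4m(m+1)^{3/2}\ln n$ |
| Density proportional to $\exp(-\Vert b-\bar b\Vert/\sigma)$ | $4(m+D/\sigma)(m+1)^{3/2}\ln n$ |
| Gaussian with mean $\bar b$ and covariance $\sigma^2$ times the identity | $4\big(m+D^2/(2\sigma^2)\big)(m+1)^{3/2}\ln n$ |

## Acknowledgments

The column geometry, and the idea that a random position of $b$ in the covering simplex makes steps long, are Dantzig's [6]. Counting shadow edges by dividing a total length by an average length, the latter secured by a random right hand side, is due to Kelner and Spielman [9]. Comparing a random objective with its translates appears in [2, 3, 5]. Theorem 3 is a counterpart, logarithmic in $n$, of the square-root bounds in [2, 3].

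Ye [15] and Kitahara and Mizuno [10] used optimal reduced costs to measure progress. The variables $-W_j$ have the Gumbel distribution, whose stability under maxima is classical. The two partitions of $C_S$ are the two sides of a bistellar flip [7]. Condition (7) is a form of the measure contraction property [12]. Phase I adapts Borgwardt's dimension-by-dimension method [4].
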